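# Limits of Zero-Error Recovery in Distributed Compressed Sensing with Mixed Support-Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L$ sensors, each taking $M$ noiseless linear measurements of a real signal of length $N$ with exactly $T=J+I$ non-zero entries. Of these, $J$ positions are common to all sensors and $I$ are private, where $J>I\ge1$. We ask how small $M$ can be when every such collection of signals must be recovered. An isolated sensor needs $2T$ measurements, and cooperation saves nothing if the matrices are Gaussian or if uniform stability to noise is required. With designed matrices, the least $M$ over all network sizes is exactly $\min\{\lceil(3J+5I)/2\rceil,\,J+4I+1\}$ for every $N\ge 2T$. For fixed $J$ and $I$, the number of sensors needed from this threshold on is $\Theta(N^{\min\{2T-M,\,I+1\}})$, until $M$ reaches $\min\{2T,\,J+5I+1\}$, where $O(\log N)$ sensors suffice. For $1\ll I\ll J$ and $(J/I)\log N\ll L\le e^{o(I)}$, the least $M$ is $J+(1+o(1))\sqrt{IJ}$. This last limit is attained, with polynomially many exact arithmetic operations, by an algorithm in which sensors only exchange support-set estimates and vote.

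## I. Introduction

Compressed sensing (CS) recovers a sparse vector from few linear measurements. To identify every $T$-sparse real vector from noiseless data, $2T$ measurements are necessary and sufficient [2]. In distributed CS (DCS), several sensors observe related signals, and the hope is that cooperation lowers the number of measurements at each sensor [3].

Sundman, Chatterjee and Skoglund [1] study DCS under the mixed support-set model, in which each support-set has a common part of size $J$ and a private part of size $I$. Their distributed parallel pursuit (DIPP) alternates local reconstruction with a vote on the common part. Its worst-case analysis assumes a restricted isometry constant $\delta_{3T}<0.231\ldots$ at each sensor, together with a condition on the quality of the vote. This requires $M\ge3T$, so each sensor already has enough data to identify its signal alone. It remains to ask how far a guarantee for all signals can be pushed, by any algorithm and any matrices.

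The known identifiability gains give up uniformity over signals. For a fixed collection of signals, $T+1$ Gaussian measurements per sensor suffice with probability one, and Duarte et al. [4] give such bounds for a family of models that includes this one. With a shared matrix, the gain depends on the rank of the signals and disappears at rank one [5]. Heckel and Bölcskei [6] allow different matrices. They note that a worst-case analysis over general matrices shows no gain, and they prove gains for random signals. In coding theory, Roth and Vontobel [7] correct column errors together with a bounded total number of symbol errors. Their codes couple the rows of the array, which separate sensors cannot do. To our knowledge, no bound below $2T$ has been published for all signals of the mixed model.

For $J>I\ge1$, noiseless measurements and arbitrary non-zero real values, our contributions are:

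- The exact least $M$ when the number of sensors is unrestricted (Proposition 2).
- For fixed $J$ and $I$, the exact order of the number of sensors wherever it is polynomial in $N$, and the exact point where it drops to $O(\log N)$ (Proposition 3).
- For $1\ll I\ll J$ and $\ln(J\ln N)=o(I)$, the sharp law $M=J+(1+o(1))\sqrt{\alpha IJ}$ for networks with $L\gg(J/I)\ln N$ and $(\ln L)/I\to\alpha-1-\ln\alpha$, where $0<\alpha\le1$ (Proposition 6).
- A three-round voting algorithm that attains the case $\alpha=1$ with $O((J/I)\log N)$ sensors for any fixed relative accuracy (Proposition 5).

Counting unknowns suggests that a private part should cost $O(I)$ measurements. The third result shows that it costs about $\sqrt{IJ}$ unless the network is exponentially large in $I$. The reason is that the private indices of a sensor can imitate $I$ elements of a wrong common support-set. A sensor with $m$ spare measurements can typically expose only about $m^2/J$ such elements.

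These gains need structured matrices and exact data. Proposition 1 shows that neither Gaussian matrices nor an error bound of the form proved in [1] can go below $2T$.

Section II gives the setup and Section III the algorithm. Section IV contains the lower bounds and the analysis. Longer proofs are in the appendices.

### A. Notations and Preliminaries

Let $\Omega=\{1,\dots,N\}$, and let $\operatorname{supp}(\mathbf x)$ be the set of non-zero positions of $\mathbf x$. The vector $\mathbf x_{\mathcal W}$ agrees with $\mathbf x$ on $\mathcal W$ and is zero elsewhere. Throughout,
$$J>I\ge1,\qquad T=J+I,\qquad N\ge2T,\qquad G=J+3I,\qquad m=M-G.$$
Let $\mathbf V_{a,b}$ be the matrix with rows $(i^t)_{i\in\Omega}$ for $a\le t<b$. Any $b-a$ of its columns are independent. We use three standard results.

**Fact 1** (Decoding with erasures [8]). Given $\mathbf V_{a,b}\mathbf v$ and a set $\mathcal K$ with $|\mathcal K|+2|\operatorname{supp}(\mathbf v)\setminus\mathcal K|\le b-a$, the vector $\mathbf v$ can be computed in a number of arithmetic operations polynomial in $N$ and $b$.

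In CS, the same count appears in recovery with a partially known support [9].

**Fact 2** (Rado [10]). For finite-dimensional subspaces $R_1,\dots,R_n$, the largest dimension spanned by vectors $\mathbf v_s\in R_s$ is $\min_{P\subseteq\{1,\dots,n\}}\big(\dim\sum_{s\in P}R_s+n-|P|\big)$.

**Fact 3** (Chernoff–Hoeffding [11]). If $Y$ is binomial or hypergeometric with mean at most $\mu$, and $b>\mu$, then $\mathbb P(Y\ge b)\le e^{-\mu}(e\mu/b)^b$. For $0<\delta\le1$, also $\mathbb P(Y\ge(1+\delta)\mu)\le e^{-\delta^2\mu/3}$ and $\mathbb P(Y\le(1-\delta)\mathbb EY)\le e^{-\delta^2\mathbb EY/2}$.

We also use an elementary observation:

$$\mathcal S\triangle\mathcal S'\subseteq\operatorname{supp}(\mathbf z)\subseteq\mathcal S\cup\mathcal S'\quad\Longrightarrow\quad \mathbf z=\mathbf x-\mathbf x'\ \text{ for some }\mathbf x,\mathbf x'\text{ with supports exactly }\mathcal S,\mathcal S'.\tag{1}$$

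**Lemma 1.** Let $1\le a\le T$. Every $\mathbf z$ with at most $T+a$ non-zero entries is a difference of two vectors that have exactly $T$ non-zero entries each and share at least $T-a$ support indices.

*Proof.* Let $s=|\operatorname{supp}(\mathbf z)|$ and $b=\min\{\lfloor s/2\rfloor,a\}$. Take disjoint $b$-subsets $\mathcal D,\mathcal D'$ of $\operatorname{supp}(\mathbf z)$. The other $s-2b$ support indices number at most $T-b$. Extend them to a set $\mathcal E$ of size $T-b$ disjoint from $\mathcal D\cup\mathcal D'$, and apply (1) to $\mathcal E\cup\mathcal D$ and $\mathcal E\cup\mathcal D'$. ∎

## II. Distributed Compressed Sensing Setup

### A. Measurements

Sensor $p$ observes $\mathbf y_p=\mathbf A_p\mathbf x_p$, where $\mathbf A_p\in\mathbb R^{M\times N}$. We call the list of all $L$ matrices a *design*. Rescaling columns preserves supports, so the unit-norm convention of [1] imposes no restriction.

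### B. Mixed Support-set Model

A list of signals $(\mathbf x_p)$ is *admissible* if
$$\operatorname{supp}(\mathbf x_p)=\mathcal J\cup\mathcal I_p,\qquad|\mathcal J|=J,\qquad|\mathcal I_p|=I,\qquad\mathcal J\cap\mathcal I_p=\emptyset,$$
for some set $\mathcal J$ that does not depend on $p$. The non-zero values are arbitrary, and private sets of different sensors may overlap.

**Definition 1.** A design is *zero-error* if distinct admissible lists give distinct lists of measurements. Let $M^*(L)$ be the least $M$ for which a zero-error design with $L$ sensors exists, and let $L^*(M)$ be the least $L$ for a given $M$.

In [1] the support-sets are uniformly random, so every configuration has positive probability. Our lower bounds use such configurations in the worst case. They do not apply if a small probability of failure is allowed.

### C. Network Topology

The lower bounds hold even for a fusion center that receives all measurements. The algorithm broadcasts only index sets, so it can run by flooding on any strongly connected network.

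## III. Windowed Voting: Algorithm

Like DIPP, the algorithm combines reconstruction with side information and a vote on support-sets. Here each sensor reports only on a subset of the indices, called its *window*, and the vote must be nearly unanimous.

### A. Measurement Matrices

For a window $\mathcal W\subseteq\Omega$, define $\mathbf A(\mathcal W)$ by
$$\mathbf A(\mathcal W)\mathbf x=\begin{bmatrix}\mathbf V_{0,G}\,\mathbf x\\ \mathbf V_{G,M}\,\mathbf x_{\mathcal W}\end{bmatrix}.$$
Fix $0<\varepsilon\le1/9$, and put
$$w=\lceil(1+6\varepsilon)\sqrt{IJ}\,\rceil,\qquad m=w+2I,\qquad M=J+5I+w,\qquad \rho=\frac{1+\varepsilon}{1-3\varepsilon}\le1+6\varepsilon.$$
If $M\ge2T$, each sensor can decode alone using $\mathbf V_{0,M}$. Otherwise $w<J$, and we set
$$k_1=J,\qquad k_2=J+\frac{2\rho IJ}{w},\qquad\theta_1=\frac{w}{2(1+\varepsilon)k_1},\qquad\theta_2=\frac{w}{(1+\varepsilon)k_2}.$$

For $s=1,2$, group $s$ has $n_s=\lceil240\,\varepsilon^{-3}\theta_s^{-2}\ln N\rceil$ sensors. Each of their windows contains each index independently with probability $\theta_s$. Sensor $0$, and any remaining sensors, have window $\Omega$. The windows are drawn once and are known to all.

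### B. Fusion

Suppose each sensor of a group reports a set of indices. The *consensus* of the group consists of every index that is reported by at least a fraction $1-\varepsilon$ of the group's sensors whose windows contain it.

### C. The Distributed Algorithm

**Algorithm 1** (Windowed voting). Start with $\mathcal K_0=\emptyset$.

1. In rounds $s=1,2$, each sensor of group $s$ applies Fact 1 to its last $m$ measurements, with side information $\mathcal K_{s-1}\cap\mathcal W_p$. It broadcasts the support of the result, or $\emptyset$ if decoding fails or returns more than $T$ indices. Let $\mathcal K_s$ be the consensus.
2. In round 3, sensor $0$ decodes from all $M$ measurements with side information $\mathcal K_2$. It broadcasts the resulting support $\mathcal K_3$.
3. Each sensor decodes from its first $G$ measurements with side information $\mathcal K_3$, and outputs the result.

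## IV. Lower Bounds and Analysis

### A. Characterization of Zero-Error Designs

For two $J$-sets $\mathcal J,\mathcal J'$, write $\mathcal U=\mathcal J\cup\mathcal J'$, and call $j=|\mathcal J\setminus\mathcal J'|$ their *distance*. The pair is *confusable* at $\mathbf A$ if $\mathbf A\mathbf x=\mathbf A\mathbf x'$ for some $\mathbf x,\mathbf x'$ with exactly $T$ non-zero entries each, whose supports contain $\mathcal J$ and $\mathcal J'$ respectively. Otherwise $\mathbf A$ *separates* the pair.

**Lemma 2.** A design is zero-error if and only if

(i) any $G$ columns of each $\mathbf A_p$ are independent, and

(ii) every pair at distance $j>I$ is separated by some $\mathbf A_p$.

*Proof.* Assume (i) and (ii), and take two admissible lists with equal measurements. By (ii), their common sets have distance at most $I$. Hence $\mathbf x_p-\mathbf x_p'$ has at most $(J+I)+2I=G$ non-zero entries, and it vanishes by (i).

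If (ii) fails, the confusing signals at the sensors form two admissible lists with equal measurements. The lists differ because $|\mathcal U|>T$.

If (i) fails at sensor $p$, Lemma 1 with $a=2I$ gives $\mathbf x\ne\mathbf x'$ with $\mathbf A_p\mathbf x=\mathbf A_p\mathbf x'$ and at least $J-I$ shared support indices. Choose $J$-subsets of their supports whose union has size at most $T$. Give every other sensor the same signal in both lists, with a support containing this union. Both lists are admissible and have equal measurements. ∎

In particular, $M^*(L)$ is non-increasing in $L$. If instead $J\le I$, the last argument works with $a=T$ and forces $M\ge2T$. This is why we assume $J>I$.

Given a pair and a vector $\mathbf z$, let $\mathcal Z$ and $\mathcal Z'$ be the sets of zeros of $\mathbf z$ in $\mathcal J\setminus\mathcal J'$ and in $\mathcal J'\setminus\mathcal J$. Let $\mathcal X=\operatorname{supp}(\mathbf z)\setminus\mathcal U$.

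**Lemma 3.** A pair at distance $j>I$ is confusable at $\mathbf A$ if and only if some $\mathbf z\in\ker\mathbf A$ satisfies
$$|\mathcal Z|\le I,\qquad|\mathcal Z'|\le I,\qquad|\mathcal X|+|\mathcal Z|+|\mathcal Z'|\le2I.\tag{2}$$

*Proof.* For confusing signals, take $\mathbf z=\mathbf x-\mathbf x'$. Then $\mathcal Z$ lies in the private set of $\mathbf x'$, $\mathcal Z'$ lies in that of $\mathbf x$, and $\mathcal X$ lies in their union. This gives (2).

Conversely, split $\mathcal X=\mathcal X_1\cup\mathcal X_2$ with $|\mathcal X_1|+|\mathcal Z'|\le I$ and $|\mathcal X_2|+|\mathcal Z|\le I$. Extend $\mathcal J\cup\mathcal Z'\cup\mathcal X_1$ to a $T$-set using indices of $\mathcal J'\setminus\mathcal J$, which is possible because $j>I$. Extend $\mathcal J'\cup\mathcal Z\cup\mathcal X_2$ in the same way from $\mathcal J\setminus\mathcal J'$. Now apply (1). ∎

The following choice gives several lower bounds. Suppose (i) holds and $M<2T$. Put
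$$\mathcal Y=\{1,\dots,M+1\},\qquad j_0=\min\{J,\,M+1-J\}>I.$$
Each $\mathbf A_p$ has a non-zero kernel vector $\mathbf z_p$ supported in $\mathcal Y$. By (i), this vector has at most $m$ zeros in $\mathcal Y$. Any pair at distance $j_0$ inside $\mathcal Y$ therefore satisfies
$$|\mathcal Z|+|\mathcal Z'|\le m,\qquad|\mathcal X|\le\max\{0,\,M+1-2J\}\le2I.\tag{3}$$

**Proposition 1** (No gain from cooperation). For every $L$, one needs $M\ge2T$ in each of the following cases.

(a) The design is zero-error, and any $M$ columns of each $\mathbf A_p$ are independent. The latter holds almost surely for Gaussian matrices.

(b) From $\mathbf y_q=\mathbf A_q\mathbf x_q+\mathbf e_q$, some decoder achieves $\|\mathbf x_1-\hat{\mathbf x}_1\|\le C\max_q\|\mathbf e_q\|$ for all admissible lists and all noise vectors, with $C<\infty$.

*Proof.* Suppose $M<2T$. In case (a), no $\mathbf z_p$ has a zero in $\mathcal Y$. By (3), a pair at distance $j_0$ inside $\mathcal Y$ is confusable at every sensor, contradicting Lemma 2.

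In case (b), Lemma 1 with $a=T$ gives $\mathbf x\ne\mathbf x'$ with exactly $T$ non-zero entries each and $\mathbf A_1\mathbf x=\mathbf A_1\mathbf x'$. Give sensor 1 the signal $\mathbf x$ without noise. Give each other sensor $q$ the signal $\tau\mathbf x$ and the noise $-\tau\mathbf A_q\mathbf x$. Replacing $\mathbf x$ by $\mathbf x'$ leaves all observations unchanged. Letting $\tau\to0$ contradicts the error bound. ∎

### B. Exact Thresholds

Define
$$M_\infty=\min\Big\{\Big\lceil\frac{3J+5I}{2}\Big\rceil,\ J+4I+1\Big\},\qquad M_{\log}=\min\{2T,\ J+5I+1\},$$
and $\kappa=\min\{2T-M,\ I+1\}$.

**Proposition 2** (Unrestricted network size). For every $N\ge2T$, a zero-error design exists if and only if $M\ge M_\infty$. If $M_\infty\le M<2T$, then $L^*(M)\le\binom N\kappa$.

*Proof.* Suppose $M<M_\infty$ and (i) holds. Then $M<2T$, $m\le I$ and $2M\le3J+5I-1$. The last inequality says $(M+1-2J)+m\le2I$. Thus (3) implies (2) at every sensor, and (ii) fails.

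For $M\ge2T$ one sensor suffices, so let $M_\infty\le M<2T$. Either $M\ge J+4I+1$ or $2M\ge3J+5I$, and in both cases $M-\kappa\ge G$. Use one sensor for each $\kappa$-subset of $\Omega$. It measures those $\kappa$ entries directly and also measures $\mathbf V_{0,M-\kappa}\mathbf x$. Then (i) holds.

Given a pair at distance $j>I$, take a sensor whose subset lies in $\mathcal J\setminus\mathcal J'$. Suppose one of its kernel vectors satisfies (2). Then $\kappa\le|\mathcal Z|\le I$, so $\kappa=2T-M$, and
$$|\operatorname{supp}(\mathbf z)|\le2J-|\mathcal Z|+|\mathcal X|\le2T-2\kappa=M-\kappa.$$
Hence $\mathbf z=\mathbf 0$. But then $|\mathcal Z|=j>I$, a contradiction. ∎

This construction uses many sensors. The next lemma shows that, up to a constant factor, no choice of matrices avoids this below $M_{\log}$.

**Lemma 4.** Fix $J$ and $I$, and let $M<M_{\log}$. If any $G$ columns of $\mathbf A$ are independent, then $\mathbf A$ separates only $O(N^{2J-\kappa})$ pairs of disjoint $J$-sets. The constant depends only on $J$ and $I$.

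*Proof.* See Appendix A. ∎

**Proposition 3** (Number of sensors). Fix $J>I\ge1$ and $M$, and let $N\to\infty$. Then
$$L^*(M)=\begin{cases}\infty,&M<M_\infty,\\ \Theta(N^{\kappa}),&M_\infty\le M<M_{\log},\\ O(\log N),&M\ge M_{\log}.\end{cases}$$

*Proof.* There are $\Theta(N^{2J})$ pairs of disjoint $J$-sets, and each must be separated. The first two cases therefore follow from Proposition 2 and Lemma 4.

For the last case it suffices to treat $M=G+2I+1$. We isolate indices by random colouring, as is done for selective families [12]. Each sensor colours $\Omega$ independently and uniformly with colours $0,1,\dots,2I+1$. It measures $\mathbf V_{0,G}\mathbf x$ and the sum of $\mathbf x$ over each non-zero colour class.

Fix a pair at distance $j>I$, so that $|\mathcal J\triangle\mathcal J'|\ge2I+2$. With probability at least $(2I+2)^{-2J}$, every non-zero class meets $\mathcal U$ in exactly one index, and that index lies in $\mathcal J\triangle\mathcal J'$. A kernel vector must then either vanish at this index or be non-zero at an index of the same class outside $\mathcal U$. So $|\mathcal X|+|\mathcal Z|+|\mathcal Z'|\ge2I+1$, and the pair is separated. A union bound over at most $N^{2J}$ pairs shows that $O(\log N)$ sensors suffice. ∎

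**Example 1.** The simulations in [1] use $J=15$ and $I=5$. For these values, no network achieves zero error with $M\le34$. For $35\le M\le39$, the number of sensors needed is $\Theta(N^{40-M})$.

**Example 2.** For $J=19$ and $I=1$, an isolated sensor needs 40 measurements. No network succeeds with 23. With 24 it takes $\Theta(N^2)$ sensors, and with 25 it takes $O(\log N)$.

### C. Growing Sparsity

The constants in Proposition 3 depend on $J$ and $I$. When these grow, a different limit appears. Put $h(\alpha)=\alpha-1-\ln\alpha$, which decreases from $\infty$ to $0$ on $(0,1]$.

**Proposition 4** (Lower bound). If $0<\alpha<1$ and $2L<e^{Ih(\alpha)}$, then
$$M^*(L)>J+\sqrt{\alpha IJ}+\frac{(3+\alpha)I-1}{2}.$$

*Proof.* Take a zero-error design, and suppose first that $M<2J$. Then $|\mathcal Y|=J+j_0$. Choose a uniformly random pair at distance $j_0$ with union $\mathcal Y$.

For each $\mathbf z_p$, the set $\mathcal X$ is empty, and $|\mathcal Z|$ and $|\mathcal Z'|$ are hypergeometric with mean at most $mj_0/(J+j_0)$. Suppose this quantity is at most $\alpha I$. By Fact 3, condition (2) fails at a given sensor with probability at most $2e^{-Ih(\alpha)}<1/L$. Some pair is then confusable at every sensor, contradicting Lemma 2.

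Therefore $mj_0>\alpha I(J+j_0)$, that is, $j_0(m-\alpha I)>\alpha IJ$. The inequality of arithmetic and geometric means gives $j_0+m-\alpha I>2\sqrt{\alpha IJ}$. Substituting $j_0=M+1-J$ and $m=M-J-3I$ proves the bound.

Now suppose $M\ge2J$. It suffices to show $M\ge J+\sqrt{IJ}+2I$. If $J\ge4I$, this follows from $M\ge2J$. If $J<4I$, both terms defining $M_\infty$ are at least $J+\sqrt{IJ}+2I$, and Proposition 2 applies. ∎

To analyze Algorithm 1, we need most windows through each index to be lightly loaded.

**Lemma 5.** Let $0<\varepsilon\le1/9$, $0<\theta\le1$, $\theta k\ge24\varepsilon^{-3}$ and $n\ge240\,\varepsilon^{-3}\theta^{-2}\ln N$. Draw $n$ independent windows, each containing each index independently with probability $\theta$. With probability at least $1-2N^{-2}$, the following hold for every index $i$ and every set $\mathcal S$ with $|\mathcal S|\le k$:

(a) At least $(1-\varepsilon)\theta n$ windows contain $i$.

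(b) At most a fraction $\varepsilon$ of these windows have $|\mathcal W\cap\mathcal S|>(1+\varepsilon)\theta k$.

*Proof.* See Appendix B. ∎

**Proposition 5** (Performance of windowed voting). Let $0<\varepsilon\le1/9$, $\sqrt{IJ}\ge48\varepsilon^{-3}$ and $L\ge3200\,\varepsilon^{-3}(J/I)\ln N$. Put
$$M=J+5I+\lceil(1+6\varepsilon)\sqrt{IJ}\,\rceil,$$
and suppose $M<2T$. With probability at least $1-4N^{-2}$ over the windows, Algorithm 1 recovers every admissible list. It uses polynomially many arithmetic operations, and each sensor broadcasts at most one set of at most $T$ indices.

*Proof.* Since $w\ge\rho\sqrt{IJ}$, we have $k_2\le3J$, $\theta_1^{-2}\le4J/I$ and $\theta_2^{-2}\le9J/I$. Hence $n_1+n_2+1\le L$. Also $\theta_sk_s\ge24\varepsilon^{-3}$, so Lemma 5 applies to both groups. Assume its conclusions.

We first bound the consensus. Call a sensor *correct* if it reports exactly its support within its window. Suppose that, for every index, at least a fraction $1-\varepsilon$ of the group-$s$ sensors whose windows contain it are correct. Then $\mathcal J\subseteq\mathcal K_s$. Each index of $\mathcal K_s\setminus\mathcal J$ is reported by at least $(1-2\varepsilon)(1-\varepsilon)\theta_sn_s$ correct sensors. Each correct sensor reports at most $I$ indices outside $\mathcal J$. Double counting gives
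$$|\mathcal K_s\setminus\mathcal J|\le\frac{I}{(1-3\varepsilon)\theta_s}.\tag{4}$$

In round 1, a sensor with $|\mathcal W\cap\mathcal J|\le w/2$ is correct by Fact 1, because $2(w/2+I)=m$. Lemma 5 with $\mathcal S=\mathcal J$, followed by (4), gives $\mathcal J\subseteq\mathcal K_1$ and $|\mathcal K_1|\le k_2$.

In round 2, a sensor with $|\mathcal W\cap\mathcal K_1|\le w$ is correct, because $w+2I=m$. Lemma 5 with $\mathcal S=\mathcal K_1$ gives $\mathcal J\subseteq\mathcal K_2$, and (4) gives
$$|\mathcal K_2\setminus\mathcal J|\le\frac{\rho IJ}{w}+\frac{2\rho^2I^2J}{w^2}\le w+2I=m.$$

Thus $|\mathcal K_2|+2I\le M$, and sensor 0 decodes correctly. Its support $\mathcal K_3$ contains $\mathcal J$ and satisfies $|\mathcal K_3|+2I=G$. Every sensor therefore decodes correctly in the last step. ∎

**Proposition 6** (Sharp trade-off). Consider a sequence of parameters with
$$I\to\infty,\quad \frac IJ\to0,\quad \ln(J\ln N)=o(I),\quad \frac{LI}{J\ln N}\to\infty,\quad\frac{\ln L}{I}\to\gamma\in[0,\infty).$$
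Let $\alpha\in(0,1]$ solve $h(\alpha)=\gamma$. Then
$$M^*(L)=J+(1+o(1))\sqrt{\alpha IJ}.$$
For $\gamma=0$, this is attained by Algorithm 1.

*Proof.* For every fixed $\beta<\alpha$, we eventually have $2L<e^{Ih(\beta)}$. Proposition 4 then gives the lower bound. For $\gamma=0$, apply Proposition 5 with arbitrarily small $\varepsilon$, noting that $I=o(\sqrt{IJ})$. The upper bound for $\gamma>0$ is in Appendix C. ∎

**Remark 1.** When $\gamma=0$, the condition $\ln(J\ln N)=o(I)$ follows from the others. In this regime, three rounds of support-set exchange match any centralized decoder with any matrices, to first order in the excess $M-J$.

## V. Conclusions

Under the mixed support-set model, cooperation can lower the worst-case number of noiseless measurements below $2T$, provided the matrices are designed for it. We found the exact threshold, and the exact order of the number of sensors throughout the polynomial range. For $1\ll I\ll J$ and networks of moderate size, private indices cost about $\sqrt{IJ}$ measurements, and voting attains this cost.

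Two questions remain. When $I$ is proportional to $J$ and $L=e^{o(I)}$, Propositions 4 and 5 leave a gap of about $3I$ measurements. We also do not know the least number of sensors for $M_{\log}\le M<2T$.

## Appendix A: Proof of Lemma 4

Here $m\le2I$ and $\kappa\ge1$. Write $\langle\mathcal S\rangle$ for the span of the columns indexed by $\mathcal S$. An index $a\in\mathcal S$ is *isolated in $\mathcal S$ modulo* a subspace $R$ if its column is not in $\langle\mathcal S\setminus a\rangle+R$. Note that a subspace of dimension less than $G$ contains fewer than $G$ columns, and these columns are independent.

We show that almost every set $\mathcal U$ of $2J$ indices can be completed, by few further indices, to carry a kernel vector satisfying (2).

*Step 1: Rich subspaces.* Call a subspace *rich* if it has dimension at least $G$ and the columns in it cannot be covered by $4T$ of its proper subspaces. Start with $\mathbb R^M$. Repeatedly replace any non-rich subspace of dimension at least $G$ by at most $4T$ proper subspaces that cover its columns.

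This ends with $O(1)$ subspaces covering all columns, each of them rich or of dimension less than $G$. Keep the rich ones, and let $R_*$ be their sum. The set $\mathcal D$ of indices whose columns lie outside $R_*$ has size $O(1)$.

Only $O(N^{2J-\kappa})$ disjoint pairs have $|\mathcal U\cap\mathcal D|\ge\kappa$. Fix any other disjoint pair. Let $c$ be the number of indices isolated in $\mathcal U$ modulo $R_*$, and remove them to obtain $\mathcal U'$. They lie in $\mathcal D$, so $c<\kappa$ and $c\le I$. No index is isolated in $\mathcal U'$ modulo $R_*$, and $\dim(\langle\mathcal U'\rangle+R_*)\le M-c$.

*Step 2: Allocating further indices.* Among the retained subspaces, choose a smallest family $R_1,\dots,R_r$ such that no index is isolated in $\mathcal U'$ modulo their sum. If $r=0$, some kernel vector has support exactly $\mathcal U'$. It satisfies (2), so the pair is confusable. Assume from now on that $r\ge1$.

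For $Q\subseteq[r]=\{1,\dots,r\}$, put
$$R(Q)=\sum_{i\in Q}R_i,\qquad E=\langle\mathcal U'\rangle+R([r]),\qquad d(Q)=\dim E-\dim\big(\langle\mathcal U'\rangle+R(Q^c)\big).$$
The function $d$ is supermodular. Choose non-negative integers $n_1,\dots,n_r$ with least sum $n$ subject to
$$n(Q):=\sum_{i\in Q}n_i\ge d(Q)+1\quad\text{for all non-empty }Q.\tag{5}$$

We use the standard uncrossing argument for supermodular constraints (see [13]). Call $Q$ *tight* if equality holds in (5). By minimality, every $i$ belongs to a tight set. If two tight sets $Q,Q'$ intersect, then
$$n(Q\cup Q')+n(Q\cap Q')=d(Q)+d(Q')+2\le d(Q\cup Q')+d(Q\cap Q')+2,$$
so their union is tight. Hence the maximal tight sets $Q_1,\dots,Q_k$ partition $[r]$.

By minimality of $r$, for each $l$ some index $a_l$ is isolated in $\mathcal U'$ modulo $R(Q_l^c)$. Put
$$H_l=\langle\mathcal U'\setminus a_l\rangle+R(Q_l^c),\qquad H=\bigcap_{l=1}^kH_l.$$
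The codimension of $H_l$ in $E$ is $d(Q_l)+1=n(Q_l)$. All the other $H_{l'}$ contain $R(Q_l)$, and $H_l+R(Q_l)=E$. Codimensions therefore add as these subspaces are intersected one at a time. This gives $n=\dim E-\dim H$, and so
$$n+c\le M-\dim H.\tag{6}$$

*Step 3: If $n+c\le2I$, the pair is confusable.* Create $n_i$ slots to be filled with vectors from $R_i$. For every $a\in\mathcal U'$ and every $Q$,
$$\dim\big(\langle\mathcal U'\setminus a\rangle+R(Q^c)\big)+n(Q)\ge\dim E.$$
For non-empty $Q$ this follows from (5). For $Q=\emptyset$ it holds because $a$ is not isolated modulo $R([r])$.

Apply Fact 2 in $E/\langle\mathcal U'\setminus a\rangle$. It shows that the slots can be filled so that they span $E$ together with $\mathcal U'\setminus a$. Thus, for each $a$, there is a determinant, multilinear in some of the slots and not identically zero, whose non-vanishing ensures this.

Fill the slots one at a time with columns of $\mathbf A$. For each $a$, the values of the current slot that make its determinant vanish identically lie in a proper subspace. The columns indexed by $\mathcal U$ or already chosen lie on at most $2T$ lines. Altogether at most $4T$ proper subspaces must be avoided, and richness provides a suitable column.

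We obtain $n$ indices outside $\mathcal U$ such that each column of $\mathcal U'$ is spanned by these columns and the other columns of $\mathcal U'$. A generic kernel vector on this enlarged set is non-zero on all of $\mathcal U'$. It has $|\mathcal Z|+|\mathcal Z'|=c\le I$ and $|\mathcal X|\le n$, so it satisfies (2).

*Step 4: The remaining pairs.* If $\dim H\ge G$, then (6) gives $n+c\le m\le2I$. So assume $\dim H<G$.

If $k=1$, then $H=\langle\mathcal U'\setminus a_1\rangle$, and these columns are independent. Hence $\dim H=2J-c-1$, and (6) gives $n+c\le M-2J+\kappa\le2I$.

It remains to count the pairs with $k\ge2$ and $\dim H<G$. Put $v=\dim R([r])$ and $D(Q)=v-\dim R(Q^c)$. The function $D$ is supermodular with $D(\emptyset)=0$, and each $R_i$ has dimension at least $G$. Therefore
$$D(Q_1)\le v-G,\qquad\sum_{l\ge2}D(Q_l)\le D(Q_1^c)\le v-G.$$

Choose $\dim E-v$ indices that span $\mathcal U'$ modulo $R([r])$. For each $l$, at most $D(Q_l)$ further indices are needed to span $\mathcal U'$ modulo $R(Q_l^c)$. This gives a set $\mathcal B\subseteq\mathcal U'$ that spans $\mathcal U'$ modulo every $R(Q_l^c)$, with
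$$|\mathcal B|\le\dim E-v+2(v-G)\le2m.$$

Each $a_l$ lies in $\mathcal B$, and $H_l=\langle\mathcal B\setminus a_l\rangle+R(Q_l^c)$. So $\mathcal B$ determines $H$ up to $O(1)$ choices of the family, the partition and the indices $a_l$. Every index of $\mathcal U$ lies in $\mathcal D$, lies in $\mathcal B$, or is one of the fewer than $G$ indices with a column in $H$. Hence there are $O(N^{2m})$ such pairs.

Finally, $\kappa\le2T-M=J-I-m$, so $2J-\kappa\ge J+I+m\ge2m$. ∎

## Appendix B: Proof of Lemma 5

By Fact 3, (a) fails for some $i$ with probability at most $Ne^{-\varepsilon^2\theta n/2}\le N^{-2}$.

Put $\mu=\theta k$, and fix $i$ and $\mathcal S$. Since $\varepsilon\mu\ge2$, a window with $|\mathcal W\cap\mathcal S|>(1+\varepsilon)\mu$ contains at least $(1+\varepsilon/2)\mu$ indices of $\mathcal S\setminus i$. The latter event has probability at most $e^{-\varepsilon^2\mu/12}$ and is independent of whether $i\in\mathcal W$.

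Let $b=\varepsilon\theta n/2$. Using $\ln(2e/\varepsilon)\le1/\varepsilon\le\varepsilon^2\mu/24$, the probability that at least $b$ overloaded windows contain $i$ is at most
$$\Big(\frac{2e}{\varepsilon}e^{-\varepsilon^2\mu/12}\Big)^b\le e^{-\varepsilon^2\mu b/24}=e^{-\varepsilon^3\theta^2kn/48}\le N^{-5k}.$$
There are at most $N^{3k}$ choices of $(i,\mathcal S)$, so the total probability is at most $N^{-2}$. Given (a), $b$ is at most a fraction $\varepsilon$ of the windows containing $i$. This proves (b). ∎

## Appendix C: Upper Bound in Proposition 6

Let $\gamma>0$. Fix $\beta\in(\alpha,1)$ and $\varepsilon\in(0,1/2)$, and put $m=\lceil(1+\varepsilon)\sqrt{\beta IJ}\,\rceil$ and $M=G+m$. Then $I=o(m)$ and $m=o(J)$. All sensors use matrices $\mathbf A(\mathcal W)$, so condition (i) of Lemma 2 holds.

A sensor with window $\Omega$ separates every pair with $I<j\le m$. Indeed, a kernel vector satisfying (2) would have at most $J+j+2I\le M$ non-zero entries. It would then vanish, giving $|\mathcal Z|=j>I$.

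For a pair with $j>m$, a sensor with window $\mathcal W$ separates it whenever
$$|\mathcal W\cap\mathcal U|\le m-2I\qquad\text{and}\qquad|\mathcal W\cap(\mathcal J\setminus\mathcal J')|>I.\tag{7}$$
To see this, suppose a kernel vector satisfies (2). Then $\mathbf z_{\mathcal W}$ has at most $m$ non-zero entries and $\mathbf V_{G,M}\mathbf z_{\mathcal W}=\mathbf 0$. So $\mathbf z_{\mathcal W}=\mathbf 0$, which gives $|\mathcal Z|>I$.

Draw $\mathcal W$ by including each index independently with probability $\theta=(1-\varepsilon)m/(J+j)$. Eventually $\theta j\ge(1-\varepsilon)m^2/(J+m)\ge\beta I$. We can therefore choose $\mathcal E\subseteq\mathcal J\setminus\mathcal J'$ of size $\lceil\beta I/\theta\rceil$. Since $\theta\to0$, Stirling's formula gives
$$\mathbb P(|\mathcal W\cap\mathcal E|=I+1)=e^{-Ih(\beta)-o(I)},$$
uniformly in $j$. Independently, $|\mathcal W\cap(\mathcal U\setminus\mathcal E)|$ has mean at most $(1-\varepsilon)m$. By Fact 3, it is at most $m-3I-1$ with probability tending to one. Hence (7) has probability at least $\pi=e^{-Ih(\beta)-o(I)}$.

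For each $j$, use $\lceil3J\ln N/\pi\rceil$ independent windows. A union bound over at most $N^{2J}$ pairs shows that some choice separates all of them. The total number of sensors is $e^{Ih(\beta)+o(I)}$. This is eventually at most $L$, because $h(\beta)<\gamma$. Letting $\varepsilon\downarrow0$ and $\beta\downarrow\alpha$ completes the proof. ∎

## References

[1] D. Sundman, S. Chatterjee, and M. Skoglund, "Design and analysis of a greedy pursuit for distributed compressed sensing," arXiv:1403.6974, 2014.

[2] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell_1$ minimization," *Proc. Natl. Acad. Sci.*, vol. 100, pp. 2197–2202, 2003.

[3] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham, and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403, 2009.

[4] M. F. Duarte, M. B. Wakin, D. Baron, S. Sarvotham, and R. G. Baraniuk, "Measurement bounds for sparse signal ensembles via graphical models," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

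[5] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, pp. 1135–1146, 2012.

[6] R. Heckel and H. Bölcskei, "Joint sparsity with different measurement matrices," arXiv:1210.2272, 2012.

[7] R. M. Roth and P. O. Vontobel, "Coding for combined block–symbol error correction," arXiv:1302.1931, 2013.

[8] G. D. Forney, "On decoding BCH codes," *IEEE Trans. Inf. Theory*, vol. 11, pp. 549–557, 1965.

[9] N. Vaswani and W. Lu, "Modified-CS: Modifying compressive sensing for problems with partially known support," *IEEE Trans. Signal Process.*, vol. 58, pp. 4595–4607, 2010.

[10] R. Rado, "A theorem on independence relations," *Quart. J. Math.*, vol. 13, pp. 83–89, 1942. For the form used here, see J. Oxley, *Matroid Theory*, 2nd ed., Oxford University Press, 2011, Sec. 11.2.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

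[12] A. E. F. Clementi, A. Monti, and R. Silvestri, "Selective families, superimposed codes, and broadcasting on unknown radio networks," in *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 2001.

[13] A. Frank, *Connections in Combinatorial Optimization*. Oxford University Press, 2011.
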